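\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\dd}{\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gaussian Replacement and Entropy Concavity\\ up to Universal Factors for Log-Concave Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that adding an independent log-concave vector to an arbitrary random vector produces the same entropy, up to a universal multiplicative constant, as adding a Gaussian with the same covariance. More generally, if $Y$ is isotropic in $\R^n$ with Poincar\'e constant at most $K$ and $G$ is standard Gaussian, then for every independent $X$ the mutual information $I(Y;X+Y)$ lies between $1/(48K^4)$ and $1+\sqrt K$ times $I(G;X+G)$. We then determine the order of the Shannon--Stam deficit $h(\sum_i\sqrt{\theta_i}X_i)-\sum_i\theta_ih(X_i)$ for independent isotropic vectors with finite entropies and Poincar\'e constants at most $K$. Up to factors depending only on $K$, it equals an explicit concave function of the weights, built from the separate Ornstein--Uhlenbeck relaxations of the summands. The log-concave statements follow from the recent proof of the Kannan--Lov\'asz--Simonovits conjecture. In particular, the Ball--Nayar--Tkocz concavity conjecture, which is false as stated, holds for the entropy gain up to a universal factor. This is true in every dimension and for any number of summands, without symmetry or added noise.
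\end{abstract}

\section{Introduction}

Entropy production in a Gaussian heat bath obeys exact differential identities. Let $X$ be an isotropic state in $\R^n$, that is, a centered random vector with identity covariance, and let $G$ be an independent standard Gaussian. Along the Ornstein--Uhlenbeck (OU) relaxation
\begin{equation}
X_q=\sqrt q\,X+\sqrt{1-q}\,G,
\end{equation}
the first derivative of the entropy $h$ is a Fisher information and the second derivative has a fixed sign. When $h(X)$ is finite, the entropy gain
\begin{equation}
\Gamma_X(t)=h\bigl(\sqrt{1-t}\,X+\sqrt t\,G\bigr)-h(X)
\label{eq:Gamma}
\end{equation}
is therefore nondecreasing and concave on $[0,1]$. We ask how much of this survives when the bath is not Gaussian.

Ball, Nayar and Tkocz \cite{BNT} conjectured that
\begin{equation}
F(t)=h\bigl(\sqrt{1-t}\,X+\sqrt t\,Y\bigr)
\label{eq:F}
\end{equation}
is concave for independent copies $X,Y$ of a real log-concave variable. Concavity holds for Gaussian scale mixtures \cite{EG}. Its analogue for many log-concave summands fails \cite{MNT}, and Luo \cite{Luo} disproved the conjecture itself. Luo's examples are arbitrarily close to the Gaussian. They survive thermalization for every $q>0$, and for every $q>4/7$ among symmetric laws.

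Our starting point is the work of Abu-Ajamieh \cite{AA} on the restoration of concavity by noise. For smooth symmetric laws of variance one on the line, it gives
\begin{equation}
F''(0^+)=-\tfrac12A-\tfrac1{12}\kappa_4B,
\label{eq:AA}
\end{equation}
where $\kappa_4$ is the fourth cumulant and $A,B$ are functionals of the score. The first term is exactly $\Gamma_X''(0^+)$, and \cite{AA} shows in several regimes that the cumulant correction cannot reverse its sign. This suggests a global question: does the OU term alone fix the size of the entropy gain, at every weight and far from equilibrium? We show that it does under a spectral gap, with constants independent of the dimension.

The first result concerns an arbitrary vector $X$. The entropy produced by adding an independent $Y$ is the mutual information $I(Y;X+Y)$, which equals $h(X+Y)-h(X)$ when these entropies are finite. If $Y$ is isotropic with Poincar\'e constant at most $K$, we prove
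\begin{equation}
\frac1{48K^4}\,I(G;X+G)\le I(Y;X+Y)\le(1+\sqrt K)\,I(G;X+G).
\label{eq:intro1}
\end{equation}
The Kannan--Lov\'asz--Simonovits (KLS) theorem \cite{BKL} makes $K$ universal for log-concave $Y$. Thus, on every additive-noise channel, all log-concave inputs with a given covariance carry the same information up to a universal factor.

The second result keeps the variance fixed, as in \eqref{eq:F}. For independent isotropic $X_1,\dots,X_m$ with finite entropies, and weights $\theta_i\ge0$ summing to one, put
\begin{equation}
\Delta(\theta)=h\Bigl(\sum_i\sqrt{\theta_i}\,X_i\Bigr)-\sum_i\theta_ih(X_i),
\qquad
\Lambda(\theta)=\sum_i\theta_i\,\Gamma_{X_i}(1-\theta_i).
\label{eq:DeltaLambda}
\end{equation}
The Shannon--Stam inequality says that $\Delta\ge0$. The function $\Lambda$ is concave, and its $i$th term involves only $X_i$ and a Gaussian. If all Poincar\'e constants are at most $K$, we prove
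\begin{equation}
(5K)^{-9}\Lambda(\theta)\le\Delta(\theta)\le14K\,\Lambda(\theta).
\label{eq:intro2}
\end{equation}
For two independent copies of an isotropic log-concave vector, $F(t)-F(0)$ is therefore comparable to the concave function $\Gamma_X(\min\{t,1-t\})$, with universal constants.

The earlier comparisons closest to \eqref{eq:intro1} are additive. Zamir and Erez \cite{ZE} showed that a Gaussian input loses at most half a bit per dimension. The reverse entropy power inequality of Bobkov and Madiman \cite{BM} controls entropies of suitably positioned log-concave sums up to $O(n)$. Such errors swamp the gain when it is much smaller than $n$, a regime that \eqref{eq:intro1} covers. Upper bounds on mutual information by Fisher information for log-concave priors appear in \cite{ALPC}. They apply to general channels, but for weak signals they scale as the square root of the Fisher information.

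Lower bounds on the Shannon--Stam deficit under a spectral gap begin with Ball, Barthe and Naor \cite{BBN} and Johnson and Barron \cite{JB} on the line. Log-concave vectors were treated by Ball and Nguyen \cite{BN}, Eldan and Mikulincer \cite{EM}, and Bizeul \cite{Biz}. With $D$ the relative entropy to the Gaussian, the bound in \cite{Biz} for two isotropic log-concave summands is
\[
\Delta\ge\frac{t(1-t)}{4K}\bigl(D(X)+D(Y)\bigr).
\]
Its constant is better than ours for balanced weights, but it can miss the true order by an unbounded factor. For the uniform law on a convex body, for example, the Fisher information is infinite and $\Gamma_X(t)/t\to\infty$ as $t\to0$. In the other direction, Courtade's upper bound \cite{Cou} needs finite Fisher information and in general does not vanish at the endpoints. What \eqref{eq:intro2} adds is a pair of bounds that match on the whole simplex of weights.

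Two ideas drive the proofs. Section~\ref{sec:decouple} integrates by parts in one summand and then applies the Poincar\'e inequality in the other, which removes the dimension from the error terms. Section~\ref{sec:mmse} observes $Y$ through Gaussian noise and, at each small noise level, uses the score of $X$ to improve the estimate of $Y$. Table~\ref{tab:results} lists the outcomes. Exact concavity for symmetric laws with $q\le4/7$ is not addressed here.

\begin{table}[t]
\centering
\begin{tabular}{p{0.18\textwidth}p{0.36\textwidth}p{0.35\textwidth}}
\toprule
Result & Hypotheses & Conclusion\\
\midrule
Theorem~\ref{thm:replace} & $Y$ isotropic with a spectral gap, $X$ arbitrary & Gaussian replacement \eqref{eq:intro1}, with constants tending to one as $Y$ is thermalized.\\
Theorem~\ref{thm:deficit} & Isotropic summands with finite entropies and spectral gaps & Order of the Shannon--Stam deficit at all weights, \eqref{eq:intro2}.\\
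Corollary~\ref{cor:BNT} & Log-concave summands with a common covariance & Concavity of the entropy gain up to a universal factor.\\
\bottomrule
\end{tabular}
\caption{Main results. The summands are independent, and no constant depends on the dimension.}
\label{tab:results}
\end{table}

\section{Gaussian smoothing and notation}
\label{sec:setup}

The vectors $G,G',G_1,G_2$ are standard Gaussians, independent of each other and of the given summands. Matrices carry the Hilbert--Schmidt norm, and $\norm{\cdot}_2$ is the $L^2$ norm. Except in theorem~\ref{thm:replace} and corollary~\ref{cor:lc}, all random vectors have finite moments of every order.

The Poincar\'e constant $C_P(Y)$ is the least $K$ such that $\Var\,\phi(Y)\le K\,\E|\nabla\phi(Y)|^2$ for all smooth $\phi$. If it is finite, $Y$ has an exponential moment. It is at least one for isotropic $Y$, and
\begin{equation}
C_P(aY+bY')\le a^2C_P(Y)+b^2C_P(Y')
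\label{eq:CPsum}
\end{equation}
for independent $Y,Y'$. Log-concavity enters only through the following result. Log-concave vectors are always assumed to have a density.

\begin{theorem}[KLS theorem, {\cite[Theorem 1.1]{BKL}}; see also \cite{BK}]
\label{thm:KLS}
There is a universal constant $K_0$ such that $C_P(Y)\le K_0$ for every isotropic log-concave vector $Y$ in every dimension.
\end{theorem}

We say that $X$ has \emph{variance} $L\in(0,\infty)$ if it is centered with covariance $L\,\Id$. Its relative entropy $D(X)=\frac n2\log(2\pi eL)-h(X)\ge0$ is invariant under scaling. We call $X$ \emph{regularized} if $X=X_0+\sqrt w\,G$ for some $w>0$. Its density $p$ is then smooth and positive, and appendix~\ref{app:reg} justifies the calculus below. Define the score and relative score by $\rho_X=\nabla\log p$ and $s_X(x)=\rho_X(x)+x/L$, and, following the notation of \cite{AA}, set
\[
J(X)=\E|\rho_X|^2,\qquad \delta(X)=\E|s_X|^2,\qquad A(X)=\E\norm{\nabla s_X}^2 .
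\]
A score is evaluated at its own random vector unless stated otherwise. Integration by parts shows that $s_X$ is orthogonal to all affine functions of $X$, and that
\begin{equation}
-\E\nabla s_X=\E[s_Xs_X^{\mathsf T}]=\E[\rho_X\rho_X^{\mathsf T}]-\Id/L.
\label{eq:score}
\end{equation}
Since $\rho_X=-\E[G\mid X]/\sqrt w$, we also have
\begin{equation}
\E[\rho_X\rho_X^{\mathsf T}]\preceq\Id/w.
\label{eq:Jbound}
\end{equation}

For independent $Y$ one has $\rho_{X+Y}=\E[\rho_X\mid X+Y]$, and so $J(X+Y)\le J(X)$. If $Y$ is regularized with variance $L'$, then
\begin{equation}
(L+L')s_{X+Y}=\E[Ls_X+L's_Y\mid X+Y],
\qquad
\delta(X+Y)\le\frac{L^2\delta(X)+L'^2\delta(Y)}{(L+L')^2}.
\label{eq:stam}
\end{equation}

For any $X$ of variance $L$, write $\delta_X(w)=\delta(X+\sqrt w\,G)$ and $A_X(w)=A(X+\sqrt w\,G)$. The classical heat-flow identities $\partial_wh=J/2$ and $\partial_wJ=-\E\norm{\nabla\rho}^2$ \cite{Vil} become
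\begin{equation}
\frac{\dd}{\dd w}D(X+\sqrt w\,G)=-\frac12\delta_X(w),
\qquad
\delta_X'(w)=-A_X(w)-\frac{2\delta_X(w)}{L+w}\le-A_X(w).
\label{eq:heat}
\end{equation}

We also allow the formal value $L=\infty$. It means that nothing is assumed about the mean or covariance of $X$ and that $1/L=0$, so $s_X=\rho_X$ and $\delta=J$. Equation~\eqref{eq:score} and the second part of \eqref{eq:heat} remain valid.

Finally, let $X$ be isotropic with finite entropy and put $D_X(q)=D(X_q)$. The Shannon--Stam bound $D_X(q)\le qD(X)$ and lower semicontinuity make $D_X$ continuous at $0$ and $1$. Substituting $q=1/(1+w)$ in \eqref{eq:heat} gives
\begin{equation}
D_X'(q)=\frac{\delta(X_q)}{2q},\qquad D_X''(q)=\frac{A(X_q)}{2q^2}.
\label{eq:OU}
\end{equation}
Hence $\Gamma_X(t)=D_X(1)-D_X(1-t)$ is nondecreasing and concave, with
\begin{equation}
tD(X)\le\Gamma_X(t)\le D(X).
\label{eq:GammaD}
\end{equation}
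The second derivative of $x\,\Gamma_X(1-x)$ is $x\,\Gamma_X''(1-x)-2\Gamma_X'(1-x)\le0$. Thus the function $\Lambda$ in \eqref{eq:DeltaLambda} is concave.

\section{Decoupling and a non-Gaussian de Bruijn inequality}
\label{sec:decouple}

The use of a spectral gap to control Stein-type errors is familiar from Courtade, Fathi and Pananjady \cite{CFP}. Applied directly to $\E\ip r{\nabla\psi}$, it costs a factor $\norm r_2$, which is typically of order $\sqrt n$. A preliminary integration by parts in the other summand replaces $r$ by its component along an independent vector.

\begin{lemma}[Decoupling]
\label{lem:decouple}
Let $X$ be regularized, and let $W$ be independent and centered with $C_P(W)\le P$. Let $r=r(W)$ be a square-integrable centered vector in $\R^n$, and let $\psi$ be smooth with derivatives of polynomial growth. Put $\mathcal N^2=\E\ip r{\rho_X}^2$. Then
\begin{equation}
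\bigl|\E\ip r{\nabla\psi(X+W)}\bigr|\le\sqrt P\,\mathcal N\,\norm{\nabla\psi(X+W)}_2.
\label{eq:dec1}
\end{equation}
If in addition $\E[rW^{\mathsf T}]=0$, then
\begin{equation}
\bigl|\E\ip r{\nabla\psi(X+W)}\bigr|\le P\,\mathcal N\,\norm{\nabla^2\psi(X+W)}_2.
\label{eq:dec2}
\end{equation}
If $X$ has variance $L\in(0,\infty]$ and $\E[rr^{\mathsf T}]\preceq\mu\,\Id$, then
\begin{equation}
\mathcal N^2\le\mu\,\delta(X)+\E|r|^2/L.
\label{eq:dec3}
\end{equation}
\end{lemma}

\begin{proof}
Integration by parts in $X$ gives
\[
\E\ip r{\nabla\psi(X+W)}=-\E\bigl[\ip{r(W)}{\rho_X(X)}\,\psi(X+W)\bigr].
\]
Fix $X=x$ and put $\phi=\psi(x+\cdot)$. As $r$ is centered, we may subtract $\E\phi(W)$ from $\phi(W)$. The Poincar\'e and Cauchy--Schwarz inequalities then give \eqref{eq:dec1}. If $\E[rW^{\mathsf T}]=0$, we may also subtract $\ip{\E\nabla\phi}W$. Two applications of the Poincar\'e inequality give
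\[
\E\bigl(\phi-\E\phi-\ip{\E\nabla\phi}W\bigr)^2\le P\,\E|\nabla\phi-\E\nabla\phi|^2\le P^2\,\E\norm{\nabla^2\phi}^2,
\]
and \eqref{eq:dec2} follows. By independence, $\mathcal N^2=\tr\bigl(\E[rr^{\mathsf T}]\,\E[\rho_X\rho_X^{\mathsf T}]\bigr)$, so \eqref{eq:score} yields \eqref{eq:dec3}.
\end{proof}

\begin{proposition}[De Bruijn inequality under a spectral gap]
\label{prop:debruijn}
Let $X$ be regularized, and let $Y$ be independent and isotropic with $C_P(Y)\le K$. For every $t\ge0$,
\begin{equation}
\boxed{h(X+\sqrt t\,Y)-h(X)\le\frac{\sqrt K}2\,t\,J(X).}
\label{eq:debruijn}
\end{equation}
\end{proposition}

\begin{proof}
For $\lambda>0$, apply \eqref{eq:dec1} with $W=\lambda Y$, $r=Y$, and $\psi$ the log-density of $X+\lambda Y$. Here $P=\lambda^2K$ and $\mathcal N^2=J(X)$, so
\[
\frac{\dd}{\dd\lambda}h(X+\lambda Y)=-\E\ip Y{\rho_{X+\lambda Y}}
\le\lambda\sqrt{K\,J(X)\,J(X+\lambda Y)}\le\lambda\sqrt K\,J(X).
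\]
Integrate over $0<\lambda<\sqrt t$.
\end{proof}

If $p$ is the density of $X$, the left side of \eqref{eq:debruijn} at $t=1$ equals $\int\mathrm{Ent}_Y[p(z-Y)]\,\dd z$. So the proposition is a logarithmic Sobolev inequality for $Y$, averaged over translations of the test function. It holds even for laws, such as the exponential, that satisfy no logarithmic Sobolev inequality.

\section{A multiscale MMSE lower bound}
\label{sec:mmse}

We now observe $Y$ through $O=Y+\sqrt v\,G$ and vary $v$. This is the estimation-theoretic form of Eldan's stochastic localization \cite{Eld}. Write $\mmse(Y\mid\cdot)=\E|Y-\E[Y\mid\cdot]|^2$. In this section the spectral gap is used only through the next lemma, a special case of a theorem of Klartag and Ordentlich \cite{KO}.

\begin{lemma}[Posterior covariance]
\label{lem:M}
Let $Y$ be isotropic with $C_P(Y)\le K$, and put $\zeta=Y-\E[Y\mid O]$ and $M=\E[\zeta\zeta^{\mathsf T}]$. Then $\frac v{v+K}\Id\preceq M\preceq v\,\Id$.
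\end{lemma}

\begin{proof}
Using $O$ itself as an estimator gives the upper bound. For a unit vector $e$, let $\phi(O)=\E[\ip Ye\mid O]$, $\bar\phi(y)=\E\phi(y+\sqrt v\,G)$ and $\sigma^2=\Var\,\bar\phi(Y)$. Bessel's inequality for the coordinates of $G$ gives $\Var(\phi(O)\mid Y)\ge v|\nabla\bar\phi(Y)|^2$. Therefore
\[
\ip{Me}e=\E\bigl(\ip Ye-\bar\phi(Y)\bigr)^2+\E\,\Var(\phi(O)\mid Y)
\ge(1-\sigma)^2+\frac{v\sigma^2}K\ge\frac v{v+K}.\qedhere
\]
\end{proof}

\begin{proposition}[Multiscale lower bound]
\label{prop:lower}
Let $Y$ be isotropic with $C_P(Y)\le K$. Let $X$ be independent with variance $L\in(0,\infty]$, and suppose that $T=\int_0^1\delta_X(w)\,\dd w$ is finite. Then
\begin{equation}
I(Y;X+Y)-\frac n2\log\Bigl(1+\frac1L\Bigr)
\ge\frac{T}{96K^4}-\frac32\int_0^\infty\frac{v\,\delta_Y(v)}{v+L(1+v)}\,\dd v.
\label{eq:lower}
\end{equation}
For $L=\infty$, the logarithm and the last integral are zero.
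\end{proposition}

\begin{proof}
\emph{Step 1: reduction to estimation.}
Let $Z=X+Y$ and $u=1/v$. Since $O$ and $Z$ are conditionally independent given $Y$,
\[
I(Y;Z)\ge I(O;Z)=I(Y;O)-I(Y;O\mid Z).
\]
The I--MMSE identity \cite{GSV} states that $\partial_uI(Y;O)=\frac12\mmse(Y\mid O)$ for every square-integrable input. Apply it both unconditionally and given $Z$, and let $u\to\infty$. The left side of \eqref{eq:lower} is then at least $\frac12\int_0^\infty\mathcal G\,\dd u$, where
\[
\mathcal G=\mmse(Y\mid O)-\mmse(Y\mid O,Z)-\frac n{1+u}+\frac n{1+u+1/L}.
\]
Put $\xi=\E[Y\mid O]-O/(1+v)$ and $g=\E|\xi|^2$. Tweedie's formula $\E[Y\mid O]=O+v\rho_O$ gives $\xi=v\,s_O$. Hence
\begin{equation}
g=v^2\delta_Y(v),\qquad\mmse(Y\mid O)=\E|\zeta|^2=\frac n{1+u}-g.
\label{eq:g}
\end{equation}

\emph{Step 2: an estimator.}
Set $N=16K^2$, $w=Nv$, and
\[
X'=X+\sqrt{w-v}\,G',\qquad U=Z-O+\sqrt{w-v}\,G'=X'-\sqrt v\,G.
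\]
Thus $U$ has the law of $X+\sqrt w\,G$ and is independent of $Y$. Define $\alpha\in(0,1]$ by
\[
1-\alpha=\frac1{1+L(1+u)}=\frac v{v+L(1+v)}.
\]
For $L=\infty$ we have $\alpha=1$, and all terms containing $1-\alpha$ are to be omitted. Given $\beta\ge0$, estimate $Y$ by
\[
\alpha\,\E[Y\mid O]+(1-\alpha)Z-\beta\,s_U(U).
\]
This uses only $O$, $Z$ and the independent noise $G'$, so its mean square error is at least $\mmse(Y\mid O,Z)$. The error is $\alpha\zeta-(1-\alpha)X+\beta s_U$. By independence and \eqref{eq:g},
\[
\E|\alpha\zeta-(1-\alpha)X|^2=\frac n{1+u+1/L}-\alpha^2g.
\]
Using $1-\alpha^2\le2(1-\alpha)$, we obtain
\begin{equation}
\mathcal G\ge-2(1-\alpha)g+2\beta\bigl[(1-\alpha)\E\ip X{s_U}-\alpha\,\E\ip\zeta{s_U}\bigr]-\beta^2\delta_X(w).
\label{eq:G1}
\end{equation}

\emph{Step 3: the two correlations.}
For finite $L$ we have $\E\ip U{s_U}=0$. Gaussian integration by parts and \eqref{eq:score} then give
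\begin{equation}
\E\ip X{s_U}=-\E\ip{U-X}{s_U}=-w\,\E\operatorname{div}s_U=w\,\delta_X(w).
\label{eq:corr1}
\end{equation}
Since $\zeta$ depends on $(Y,G)$ and $U$ depends on $(X',G)$, we may replace $\zeta$ by $\E[\zeta\mid G]$ in the second correlation. From $\sqrt v\,G=O-Y$ we get $\E[\zeta G^{\mathsf T}]=-M/\sqrt v$. Therefore
\[
\E[\zeta\mid G]=-MG/\sqrt v+r(G),
\]
where $r$ is the orthogonal projection of $\zeta$ onto those functions of $G$ that are orthogonal to all affine functions of $G$. In particular $\E[rr^{\mathsf T}]\preceq M\preceq v\,\Id$. The vector $\zeta+\xi=Y-O/(1+v)$ has zero projection, so $r$ is also the projection of $-\xi$. Hence $\E|r|^2\le g$.

Gaussian integration by parts gives $\E[s_UG^{\mathsf T}]=-\sqrt v\,\E\nabla s_U=\sqrt v\,\E[s_Us_U^{\mathsf T}]$. By lemma~\ref{lem:M},
\begin{equation}
-\E\ip\zeta{s_U}=\tr\bigl(M\,\E[s_Us_U^{\mathsf T}]\bigr)-\E\ip r{s_U}
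\ge\frac v{v+K}\,\delta_X(w)-|\E\ip r{s_U}|.
\label{eq:corr2}
\end{equation}
The field $s_U$ is a gradient. Apply \eqref{eq:dec2} and \eqref{eq:dec3} to $X'$ and $W=-\sqrt v\,G$, for which $P=v$. Since $w-v\ge v$,
\begin{equation}
|\E\ip r{s_U}|\le v^{3/2}A_X(w)^{1/2}\Bigl(\delta_X(w-v)+\frac g{v(L+v)}\Bigr)^{1/2}.
\label{eq:corr3}
\end{equation}

\emph{Step 4: integration over scales.}
For $v>1/N$ take $\beta=0$ in \eqref{eq:G1}. For $v\le1/N$ take $\beta=v/(v+K)$. Then $\beta\le v\le w$ and $\beta\le1/(1+u)$, so that
\[
\frac{\beta^2}{v(L+v)}\le\frac\beta{L+\beta}\le1-\alpha.
\]
By \eqref{eq:corr1} and \eqref{eq:corr2}, the bracket in \eqref{eq:G1} is at least $\beta\delta_X(w)-|\E\ip r{s_U}|$. Inserting \eqref{eq:corr3} and using $2xy\le x^2/4+4y^2$, we find
\[
\mathcal G+3(1-\alpha)g\ge\beta^2\Bigl(\delta_X(Nv)-\frac14\delta_X((N-1)v)\Bigr)-4v^3A_X(Nv)
\]
for $v\le1/N$. For larger $v$ the left side is nonnegative.

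Integrate against $|\dd u|=\dd v/v^2$. For $v\le1/N$ we have $(16/17)^2K^{-2}\le\beta^2/v^2\le K^{-2}$. Also $N-1\ge15N/16$, and \eqref{eq:heat} gives
\[
\int_0^1wA_X(w)\,\dd w\le\int_0^1\bigl(\delta_X(w)-\delta_X(1)\bigr)\dd w\le T.
\]
Consequently
\[
\int_0^\infty\bigl(\mathcal G+3(1-\alpha)g\bigr)\dd u
\ge\frac T{NK^2}\Bigl[\Bigl(\frac{16}{17}\Bigr)^2-\frac4{15}-\frac14\Bigr]\ge\frac T{48K^4}.
\]
The integral of $(1-\alpha)g$ is finite because $g\le n/(1+u)$. By \eqref{eq:g} it is the integral in \eqref{eq:lower}.
\end{proof}

\section{Gaussian replacement for an arbitrary state}
\label{sec:replace}

\begin{theorem}[Gaussian replacement]
\label{thm:replace}
Let $Y$ be isotropic in $\R^n$ with $C_P(Y)\le K$, and let $X$ be any independent random vector in $\R^n$. Then, with values in $[0,\infty]$,
\begin{equation}
\boxed{\frac1{48K^4}\,I(G;X+G)\le I(Y;X+Y)\le(1+\sqrt K)\,I(G;X+G).}
\label{eq:replace}
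\end{equation}
For $0<q<1$, the thermalized vector $Y_q=\sqrt q\,Y+\sqrt{1-q}\,G$ satisfies
\begin{equation}
(1-q)\,I(G;X+G)\le I(Y_q;X+Y_q)\le\Bigl(1+\frac{q\sqrt K}{1-q}\Bigr)I(G;X+G).
\label{eq:thermal}
\end{equation}
\end{theorem}

\begin{proof}
By appendix~\ref{app:approx} we may assume that $X$ is regularized and has all moments. The function $H(w)=h(X+\sqrt w\,G)-h(X)$ is then finite, increasing and concave. It satisfies $H(0)=0$, $H(1)=I(G;X+G)$ and $H'(w)=\frac12J(X+\sqrt w\,G)$.

Proposition~\ref{prop:lower} with $L=\infty$ has $T=2H(1)$, which is the lower bound in \eqref{eq:replace}. Adding an independent vector cannot decrease entropy. Proposition~\ref{prop:debruijn}, applied to $X+G$, therefore gives
\[
h(X+Y)-h(X)\le h(X+G+Y)-h(X)\le H(1)+\sqrt K\,H'(1)\le(1+\sqrt K)H(1).
\]
In the same way,
\[
H(1-q)\le h(X+Y_q)-h(X)\le H(1-q)+q\sqrt K\,H'(1-q).
\]
Now \eqref{eq:thermal} follows from $(1-q)H(1)\le H(1-q)\le H(1)$ and $(1-q)H'(1-q)\le H(1)$.
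\end{proof}

\begin{corollary}[Log-concave baths]
\label{cor:lc}
There are universal constants $c,C>0$ with the following property. Let $Y$ be log-concave in $\R^n$, let $G_Y$ be Gaussian with the same covariance, and let $X$ be any random vector independent of both. Then
\[
c\,I(G_Y;X+G_Y)\le I(Y;X+Y)\le C\,I(G_Y;X+G_Y).
\]
\end{corollary}

\begin{proof}
Center $Y$ and $G_Y$, and apply $\mathrm{Cov}(Y)^{-1/2}$ to all three vectors. The mutual informations are unchanged, and theorems~\ref{thm:KLS} and~\ref{thm:replace} apply.
\end{proof}

\begin{remark}[Isotropy alone gives neither bound]
If $Y$ is a random sign and $X=0$, then $I(Y;X+Y)=\log2$ while $I(G;X+G)=\infty$. For the other direction, let $R>1$, and let $Y$ equal $\pm R$ with probability $1/(2R^2)$ each and $0$ otherwise. Let $X$ have density $(2/R)\cos^2(\pi x/R)$ on $|x|<R/2$. Then $X+Y$ determines $Y$, so $I(Y;X+Y)\ge R^{-2}\log(2R^2)$. However, $I(G;X+G)\le J(X)/2=2\pi^2R^{-2}$.
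\end{remark}

\section{The entropy gain at all mixing weights}
\label{sec:deficit}

\begin{theorem}[Order of the Shannon--Stam deficit]
\label{thm:deficit}
Let $X_1,\dots,X_m$ be independent isotropic vectors in $\R^n$ with finite entropies and $C_P(X_i)\le K$. For all weights $\theta_i\ge0$ summing to one, the functions in \eqref{eq:DeltaLambda} satisfy
\begin{equation}
\boxed{(5K)^{-9}\,\Lambda(\theta)\le\Delta(\theta)\le14K\,\Lambda(\theta).}
\end{equation}
\end{theorem}

This does not follow formally from theorem~\ref{thm:replace}. Restoring the variance subtracts $\frac n2\log\frac1{1-t}$ from the entropy produced by a summand of weight $t$. Near equilibrium, the remainder is far smaller than either term. Every error must therefore vanish at the Gaussian, which is why proposition~\ref{prop:lower} was also proved for finite $L$.

We first treat two summands $X,Y$ satisfying the hypotheses of the theorem. Fix $0<t<1$ and write $Z=\sqrt{1-t}\,X+\sqrt t\,Y$, so that
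\[
\Delta_2=(1-t)D(X)+tD(Y)-D(Z),\qquad\Lambda_2=(1-t)\Gamma_X(t)+t\,\Gamma_Y(1-t)
\]
are the two functions in \eqref{eq:DeltaLambda}. Set $\Theta=\Gamma_X(t)+tD(Y)$. By \eqref{eq:GammaD},
\begin{equation}
\Lambda_2\ge(1-t)\Theta\ge t(1-t)\bigl(D(X)+D(Y)\bigr).
\label{eq:Lambda2}
\end{equation}
Put $L=(1-t)/t$ and $\tilde X=\sqrt L\,X$. Scale invariance of $D$ and \eqref{eq:heat} give
\begin{equation}
D(Z)=D(\tilde X+Y),\qquad\Gamma_X(t)=\frac12\int_0^1\delta_{\tilde X}(w)\,\dd w.
\label{eq:rescale}
\end{equation}

\begin{proposition}[Upper bound for two summands]
\label{prop:upper2}
One has $\Delta_2\le7K\Theta$.
\end{proposition}

\begin{proof}
The vector $Y'=Y+G_1$ has variance $2$ and $C_P(Y')\le2K$. Its relative score $r=s_{Y'}$ is orthogonal to affine functions of $Y'$, and $\E[rr^{\mathsf T}]\preceq\frac12\Id$ by \eqref{eq:score} and \eqref{eq:Jbound}. Since $\delta$ is nonincreasing along the heat flow,
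\begin{equation}
\E|r|^2=\delta_Y(1)\le2D(Y),\qquad\delta_{\tilde X}(1)\le2\Gamma_X(t).
\label{eq:unit}
\end{equation}
We exchange $Y'$ for a Gaussian at constant variance. For $0\le\lambda\le1$ and $1\le w\le2$, let
\[
X'=\tilde X+\sqrt{w+2-2\lambda}\,G_2,\qquad S=S_{\lambda,w}=X'+\sqrt\lambda\,Y'.
\]
The variance of $S$ is $L+w+2$ for every $\lambda$, so $\partial_\lambda D(S)=\E\ip{\rho_S}{\partial_\lambda S}=\E\ip{s_S}{\partial_\lambda S}$. Integration by parts in $G_2$ and in $Y'$ gives
\[
\frac{\E\ip{s_S}{G_2}}{\sqrt{w+2-2\lambda}}=\E\operatorname{div}s_S=-\frac{\E\ip{s_S}{\rho_{Y'}}}{\sqrt\lambda}.
\]
Since $r=\rho_{Y'}+Y'/2$, it follows that $\partial_\lambda D(S)=\lambda^{-1/2}\,\E\ip r{s_S}$.

Apply lemma~\ref{lem:decouple} to $X'$ and $W=\sqrt\lambda\,Y'$, with $P=2K\lambda$. The variance of $X'$ is at least $L+1=1/t$, and $\delta(X')\le\delta_{\tilde X}(1)$. Thus \eqref{eq:dec3} and \eqref{eq:unit} give $\mathcal N^2\le2\Theta$, and \eqref{eq:dec2} gives
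\[
|\partial_\lambda D(S)|\le2K\sqrt\lambda\,\sqrt{2\Theta\,A(S)}.
\]
In the variable $w$, the law of $S$ evolves by the heat flow. By \eqref{eq:heat}, \eqref{eq:stam} and the inequality $4/(L+3)^2\le t$,
\[
\int_1^2A(S_{\lambda,w})\,\dd w\le\delta(S_{\lambda,1})\le\delta_{\tilde X}(1)+\frac{4\lambda\,\delta_Y(1)}{(L+3)^2}\le2\Theta.
\]
Cauchy--Schwarz in $w$, followed by integration in $\lambda$, yields
\[
\int_1^2|D(S_{1,w})-D(S_{0,w})|\,\dd w\le\tfrac83K\Theta.
\]
At $\lambda=1$ we have $D(S_{1,w})\le D(\tilde X+Y)=D(Z)$. At $\lambda=0$ we have
\[
D(S_{0,w})\ge D(X)-\frac12\int_0^4\delta_{\tilde X}(v)\,\dd v\ge D(X)-4\Gamma_X(t).
\]
Hence $\Delta_2\le D(X)-D(Z)+tD(Y)\le4\Theta+\frac83K\Theta\le7K\Theta$.
\end{proof}

For the lower bound we must absorb the last term of \eqref{eq:lower}. This is done by the projection method of Johnson and Barron \cite{JB}; see \cite{DWX} for an earlier multidimensional use.

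\begin{lemma}[Projection estimate]
\label{lem:JB}
One has
\[
t(1-t)\int_0^1(1-q)\bigl(D_X'(q)+D_Y'(q)\bigr)\dd q\le2K\Delta_2.
\]
\end{lemma}

\begin{proof}
Fix $0<q<1$, and put $a=\sqrt{1-t}$ and $b=\sqrt t$. Thermalize $X$ and $Y$ with independent noises, so that $Z_q=aX_q+bY_q$. By \eqref{eq:stam} and scaling, $s_{Z_q}=\E[as_{X_q}+bs_{Y_q}\mid Z_q]$. Therefore
\[
\varepsilon_q^2:=\E|as_{X_q}+bs_{Y_q}-s_{Z_q}|^2=a^2\delta(X_q)+b^2\delta(Y_q)-\delta(Z_q),
\]
and \eqref{eq:OU} gives $\Delta_2=\int_0^1\varepsilon_q^2\,\dd q/(2q)$. Write $s_{Z_q}=f_1(X_q)+f_2(Y_q)+Q$, where the first two terms are the conditional expectations of $s_{Z_q}$ given $X_q$ and given $Y_q$. Then
\[
\varepsilon_q^2=\norm{as_{X_q}-f_1}_2^2+\norm{bs_{Y_q}-f_2}_2^2+\norm Q_2^2.
\]
We have $\nabla f_1=a\,\E[\nabla s_{Z_q}\mid X_q]$ and $\E\nabla f_2=b\,\E\nabla s_{Z_q}$. Integration by parts in $Y_q$ thus gives
\[
\E[Q\rho_{Y_q}^{\mathsf T}\mid X_q]=-\frac ba\,(\nabla f_1-\E\nabla f_1).
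\]
Apply Cauchy--Schwarz to each row, using $\E[\rho_{Y_q}\rho_{Y_q}^{\mathsf T}]\preceq\Id/(1-q)$. The $L^2$ norm of the left side is at most $\norm Q_2/\sqrt{1-q}$. As $C_P(X_q)\le K$ by \eqref{eq:CPsum},
\[
b\,\norm{f_1-(\E\nabla f_1)X_q}_2\le a\sqrt{\frac K{1-q}}\,\norm Q_2.
\]
Since $s_{X_q}$ is orthogonal to linear functions of $X_q$,
\begin{align*}
ab\,\norm{s_{X_q}}_2&\le b\,\norm{as_{X_q}-(\E\nabla f_1)X_q}_2\\
&\le b\,\norm{as_{X_q}-f_1}_2+a\sqrt{\frac K{1-q}}\,\norm Q_2\le\sqrt{\frac K{1-q}}\,\varepsilon_q.
\end{align*}
Thus $t(1-t)(1-q)\delta(X_q)\le K\varepsilon_q^2$, and likewise for $Y_q$. Add the two bounds and integrate against $\dd q/(2q)$.
\end{proof}

\begin{proposition}[Lower bound for two summands]
\label{prop:lower2}
One has $\Delta_2\ge(4K)^{-9}\Lambda_2$.
\end{proposition}

\begin{proof}
Let $c_1=1/(48K^4)$, and apply proposition~\ref{prop:lower} to $\tilde X$ and $Y$. The left side of \eqref{eq:lower} equals $D(X)-D(Z)$, and $T=2\Gamma_X(t)$ by \eqref{eq:rescale}. The substitution $q=1/(1+v)$ turns $\frac12\delta_Y(v)\,\dd v$ into $D_Y'(q)\,\dd q$. Hence
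\[
D(X)-D(Z)\ge c_1\Gamma_X(t)-3\int_0^1\frac{t(1-q)}{1-tq}\,D_Y'(q)\,\dd q.
\]
Multiply by $1-t$, and add the inequality obtained from the product by exchanging $X$ with $Y$ and $t$ with $1-t$. The result is
\begin{equation}
\Delta_2\ge c_1\Lambda_2-3(R_X+R_Y),\qquad
R_Y=t\int_0^1\frac{(1-t)(1-q)}{1-tq}\,D_Y'(q)\,\dd q,
\label{eq:R}
\end{equation}
where $R_X$ is defined by the same exchange.

Put $\eta=c_1/6$, and note that $1-tq\ge\max\{1-t,1-q\}$. For $q\le1-\eta$, the denominator in $R_Y$ is at least $\eta$. The range $q>1-\eta$ contributes at most
\[
t\min\{1-t,\eta\}\,\Gamma_Y(\eta)\le\eta\,t\,\Gamma_Y(1-t).
\]
Here we used monotonicity of $\Gamma_Y$ if $\eta\le1-t$, and concavity otherwise. The same bounds apply to $R_X$, so lemma~\ref{lem:JB} gives
\[
R_X+R_Y\le\frac{2K}\eta\,\Delta_2+\eta\,\Lambda_2.
\]
Substitution in \eqref{eq:R} yields $(1+36K/c_1)\Delta_2\ge c_1\Lambda_2/2$. Therefore $\Delta_2\ge c_1^2\Lambda_2/(74K)$, and it remains to note that $74\cdot48^2<4^9$.
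\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:deficit}]
Discard zero weights. If only one weight remains, then $\Delta=\Lambda=0$. Otherwise, put $c_2=(4K)^{-9}$ and split the indices into two nonempty groups of total weights $1-t$ and $t$. Let $X$ and $Y$ be the weighted sums over the two groups, normalized to be isotropic. Their Poincar\'e constants are at most $K$ by \eqref{eq:CPsum}. Let $\Sigma_1$ and $\Sigma_2$ be the sums of $\theta_iD(X_i)$ over the groups. Then
\begin{equation}
\Delta=\Delta_2+\bigl[\Sigma_1-(1-t)D(X)\bigr]+\bigl[\Sigma_2-tD(Y)\bigr].
\label{eq:split}
\end{equation}
Both brackets are nonnegative by the Shannon--Stam inequality. In particular $X$ and $Y$ have finite entropies.

Suppose first that all $\theta_i\le1/2$. By \eqref{eq:GammaD}, $\Lambda\le\Sigma_1+\Sigma_2\le2\Lambda$. Since $D\ge0$, we get $\Delta\le\Sigma_1+\Sigma_2\le2\Lambda$. Add indices to the second group until its weight first reaches $1/4$, so that $1/4\le t\le3/4$. Proposition~\ref{prop:lower2} and \eqref{eq:Lambda2} give
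\[
\Delta_2\ge\frac{c_2}4\bigl((1-t)D(X)+tD(Y)\bigr).
\]
Then \eqref{eq:split} yields $\Delta\ge\frac{c_2}4(\Sigma_1+\Sigma_2)\ge\frac{c_2}4\Lambda$.

Suppose instead that $\theta_1>1/2$, after relabeling. Take $X=X_1$, so that $t<1/2$ and the first bracket in \eqref{eq:split} vanishes. By \eqref{eq:GammaD}, $\Lambda\le\Gamma_X(t)+\Sigma_2\le2\Lambda$. Propositions~\ref{prop:upper2} and~\ref{prop:lower2}, with \eqref{eq:Lambda2}, give $\frac{c_2}2\Theta\le\Delta_2\le7K\Theta$. The sum of $\Theta$ and the second bracket is $\Gamma_X(t)+\Sigma_2$. Hence $\frac{c_2}2\Lambda\le\Delta\le14K\Lambda$.

Finally, $c_2/4\ge(5K)^{-9}$.
\end{proof}

\section{Approximate concavity for log-concave states}

\begin{corollary}[Ball--Nayar--Tkocz concavity up to a universal factor]
\label{cor:BNT}
There are universal constants $c,C>0$ such that the following hold for all $n$ and $m$. Let $X_1,\dots,X_m$ be independent log-concave vectors in $\R^n$ with a common covariance matrix, and define $\Delta$ by \eqref{eq:DeltaLambda}.
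\begin{enumerate}
\item For every convex combination $\sum_jp_j\theta^{(j)}$ of weight vectors,
\begin{equation}
\boxed{\Delta\Bigl(\sum_jp_j\theta^{(j)}\Bigr)\ge c\sum_jp_j\,\Delta(\theta^{(j)}).}
\label{eq:jensen}
\end{equation}
\item If the $X_i$ are identically distributed and $\theta$ is majorized by $\theta'$, then $\Delta(\theta)\ge c\,\Delta(\theta')$.
\item For two independent copies of an isotropic log-concave $X$, and $0\le t\le1$,
\[
c\,\Gamma_X(\min\{t,1-t\})\le F(t)-F(0)\le C\,\Gamma_X(\min\{t,1-t\}).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Translations and a common invertible linear map leave $\Delta$ unchanged, so we may assume isotropy. Log-concave densities have finite entropy, and theorem~\ref{thm:deficit} applies with $K=K_0$. Part 1 follows from the concavity of $\Lambda$. In part 2, $\Delta$ is symmetric and $\theta$ is a convex combination of permutations of $\theta'$, so part 1 applies. In part 3 we may take $t\le1/2$ by symmetry. Then $\Delta=F(t)-F(0)$, and \eqref{eq:GammaD} gives $\frac12\Gamma_X(t)\le\Lambda\le2\Gamma_X(t)$.
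\end{proof}

The counterexamples in \cite{MNT,Luo} show that $c$ cannot be taken equal to one in parts 1 and 2, even for symmetric laws on the line.

\section{Discussion and outlook}

Formula \eqref{eq:AA} splits one derivative of the mixing entropy into an OU term and a correction. Theorem~\ref{thm:deficit} shows that, for isotropic states with a spectral gap and finite entropy, OU relaxation sets the size of the entire entropy gain. Non-Gaussian corrections can change the sign of the curvature, but they alter the gain by at most a factor depending on the gap. Theorem~\ref{thm:replace} says that, for unnormalized sums, only the bath needs a spectral gap. By \eqref{eq:thermal}, thermalizing that bath makes Gaussian replacement asymptotically exact, uniformly over all states and dimensions.

We have not optimized the powers of $K$ and do not claim that they are sharp. Natural next problems are to find the correct dependence on $K$ in \eqref{eq:replace} and the best constant in \eqref{eq:jensen}. The latter would measure exactly how far the original conjecture is from being true.

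\appendix
\section{Regularity of smoothed densities}
\label{app:reg}

Let $S=V+\sqrt w\,G$, where $V$ has all moments, and let $p$ be the density of $S$. Restricting $V$ to a ball of positive probability gives $p(z)\ge c\,e^{-C|z|^2}$, and $p$ is bounded above. Bayes' formula then gives
\[
\E\bigl[e^{|z-V|^2/(2w)}\mid S=z\bigr]=\frac{(2\pi w)^{-n/2}}{p(z)}\le C'e^{C|z|^2}.
\]
By Jensen's inequality, all conditional moments of $z-V$ grow polynomially in $z$. The derivatives of $\log p$ are polynomials in these moments, so $\log p$ and all its derivatives have polynomial growth. If $\phi$ and $\nabla\phi$ have polynomial growth, then $p\phi$ and $\nabla(p\phi)$ are integrable. Hence $\E[\phi\,\rho_S]=-\E\nabla\phi$.

Along the paths $S_\lambda$ in propositions~\ref{prop:debruijn} and~\ref{prop:upper2}, the summands with varying coefficients have exponential moments. The same argument bounds their conditional moments. Thus $\partial_\lambda\log p_\lambda$ has polynomial growth, locally uniformly for $\lambda>0$, and $-\E\log p_\lambda(S_\lambda)$ can be differentiated under the expectation. Since $\int\partial_\lambda p_\lambda=0$, this gives $\partial_\lambda h(S_\lambda)=-\E\ip{\rho_{S_\lambda}}{\partial_\lambda S_\lambda}$. Dominated convergence gives continuity at $\lambda=0$.

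\section{Approximation of an arbitrary state}
\label{app:approx}

Let $X$ and $W$ be arbitrary independent vectors. Let $X^R$ have the law of $X$ conditioned on $|X|\le R$, an event of probability $\pi_R\to1$. Its indicator $\chi$ is independent of $W$, so
\[
\pi_R\,I(W;X^R+W)\le I(W;X+W\mid\chi)\le I(W;X+W)+h_2(\pi_R),
\]
where $h_2$ is the binary entropy. Mutual information is lower semicontinuous under weak convergence of joint laws. Hence $I(W;X^R+W)\to I(W;X+W)$ in $[0,\infty]$. Data processing and lower semicontinuity also give $I(W;X^R+\epsilon G'+W)\to I(W;X^R+W)$ as $\epsilon\to0$. Taking $W=Y$, $Y_q$ and $G$ reduces theorem~\ref{thm:replace} to the vectors $X^R+\epsilon G'$, which are regularized and have all moments.

\end{document}
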